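\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Valid Inference for the Distributionally Robust Utility of Surrogate Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The usefulness of a surrogate marker depends on an association between treatment arms that no trial reveals. \citet{liu2026} therefore evaluate a surrogate by its worst-case utility over a class of counterfactual couplings. Their main inferential theorem gives a Gaussian limit for a debiased, ridge-stabilized estimator of this utility under covariate shift, together with confidence bounds for the unpenalized utility. We give a short, self-contained proof. The problem depends on a single finite-dimensional vector of moments, whose estimator is analyzed by one Taylor expansion. Completing a square then both solves the maximin problem and linearizes its value. No minimax theorem, functional delta method or convergence rate for the estimated coupling is needed. The proof shows that the additional Gaussian-norm quantile in the upper confidence bound can be dropped whenever the limiting variance is positive. The other three theorems of that paper are proved by the same means.

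\vspace{0.3cm}
\noindent\textbf{Keywords:} Surrogate evaluation; Maximin estimation; One-step estimation; Covariate shift; Confidence bounds.
\end{abstract}

\section{Introduction}

\subsection{Background}

Clinical trials often record an early marker in place of an outcome that takes years to observe. A natural way to judge the marker is to ask how well a patient's treatment effect on it predicts the same patient's treatment effect on the outcome. Since each patient receives one treatment, the answer is only partially identified. \citet{liu2026} choose the transformation of the marker that predicts best under the least favorable dependence between the two arms. They estimate the resulting utility for a target population in which only covariates are recorded.

Inference for this utility appears to face several difficulties at once. The criterion involves square roots of conditional covariance matrices fitted by machine learning. It is optimized twice, possibly with a solution on the boundary of the ambiguity set. A ridge penalty is added for stability, and its effect must then be removed from the confidence bounds. Theorem~3 of \citet{liu2026}, which we regard as their main theorem, addresses all of these. Our purpose is to show that it has an elementary proof.

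\subsection{Related literature}

Formal surrogate validation goes back to \citet{prentice1989}. The squared-error criterion used here is close to that of \citet{wang2020}, who work under independence between arms. The robust criterion, the estimator and the original forms of the four theorems below are due to \citet{liu2026}.

The population problem is a concave--convex game, so its value can be obtained from the theorem of \citet{sion1958}. \citet{calder2025} gives a recent elementary treatment of minimax theorems. The direct argument that we use, moving along a segment from a least favorable point, is classical in robust filtering \citep{verdu1984}. \citet{meinshausen2015} characterize the maximizer of worst-case explained variance when the Gram matrix is fixed. \citet{rothenhausler2016} and \citet{guo2020} study inference for that maximizer, and the latter also considers a ridge-type version.

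Limit laws for estimated optimal values are available in general from directional differentiability and an infinite-dimensional delta method \citep{shapiro1991,shapiro2008}. We borrow only the pair of inequalities from which that theory starts \citep{danskin1967}. Bounding an optimal value by the objective at a feasible point is also a familiar idea, used by \citet{mak1999} in stochastic programming and, in dual form, by \citet{ji2023} in partial identification.

Our treatment of nuisance estimation follows the conditional mean and variance argument of debiased machine learning \citep{chernozhukov2018,chernozhukov2023}. The closest result is that of \citet{jiang2025}, who debias the average of a product of two conditional standard deviations. They allow small conditional variances, and they impose sixteenth-moment conditions that also involve the reciprocals of the fitted standard deviations.

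\subsection{Our contributions}

We prove the main theorem from the definitions, using calculus, elementary moment inequalities and the multivariate central limit theorem. Three simplifications make this possible.

First, we analyze one estimator in place of five. \citet{liu2026} debias two means, two covariance matrices and a cross-arm covariance surface. The estimated means cancel from their criterion, and what remains is the one-step estimator of the average of a single smooth, finite-dimensional function. Uniformity over couplings is then automatic. The proof never uses a formula for the derivative of the matrix square root. Its singularity is avoided by Markov's inequality: at the assumed $L_4$ rate, the fitted covariance matrices are accurate at \emph{every} evaluation point with probability tending to one.

Second, one algebraic identity, \eqref{eq:square} below, handles the optimization. Applied along a segment of couplings, it replaces the minimax theorem. Applied to the estimated moments, it linearizes the criterion, so that no differentiability theorem for optimal values is needed.

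Third, we remove the analysis of the ridge term. The upper bound of \citet{liu2026} combines two error quantiles, one for the penalized value and one for the estimated penalty. We use only the fact that the estimated coupling is feasible. This requires neither a rate for that coupling nor a second Gaussian approximation, and it gives a smaller upper bound with a higher guaranteed level.

The version of \citet{liu2026} available to us refers to appendices but does not contain them, and we know of no other written proof. The comparisons above are therefore with the route indicated by their main text and with a derivation from the general results just cited. Sections~\ref{sec:setup}--\ref{sec:theory} give the setting and the results, with their numbering of assumptions and theorems. Appendix~\ref{app:proofs} contains the proofs.

\section{Target estimand and partial identification}\label{sec:setup}

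\subsection{Study setup and surrogate utility}

For $a\in\{0,1\}$, let $Z^{(a)}=(Y^{(a)},\phi(S^{(a)})^\top)^\top\in\mathbb R^{1+d}$ consist of the potential outcome and a fixed basis expansion of the potential surrogate. A source trial with distribution $\PP$ supplies $n$ independent copies of $O=(X,A,Z)$, where $Z=Z^{(A)}$. The treatment $A$ is independent of $(X,Z^{(0)},Z^{(1)})$, with known probabilities $\pi_a=\PP(A=a)>0$. An independent target sample consists of $N$ independent covariate vectors with distribution $\QQ_X$. The conditional law of the potential outcomes given $X$ is the same in the two populations, and second moments are finite in both.

Write $Z^{(1)}-Z^{(0)}=(\Delta_Y,\Delta_\phi^\top)^\top$. Under a target distribution $\QQ$, the utility of $\beta\in\mathbb R^d$ is
\[
\E_\QQ(\Delta_Y^2)-\E_\QQ\{(\Delta_Y-\beta^\top\Delta_\phi)^2\}.
\]
Throughout, $|\cdot|$ is the Euclidean norm of all entries of an array, $v^{\otimes2}=vv^\top$, and $\|\cdot\|_r$ is the $L_r(\PP)$ norm with any fitted functions held fixed.

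\subsection{Counterfactual dependence as an affine parameter}

Let $m_a(x)$ and $V_a(x)$ be the mean and covariance of $Z^{(a)}$ given $X=x$, and put $\eta=(m_0,m_1,V_0,V_1)$. These functions are identified. The conditional covariance between arms is not, and is modeled as $V_1(x)^{1/2}\Gamma V_0(x)^{1/2}$ for a matrix $\Gamma$ in a given set $\cG$. The target second-moment matrix of $Z^{(1)}-Z^{(0)}$ is then $M(\Gamma)=\E_{\QQ_X}\{F(\eta(X))(\Gamma)\}$, where
\begin{equation}\label{eq:F}
F(\eta)(\Gamma)=(m_1-m_0)^{\otimes2}+V_1+V_0-V_1^{1/2}\Gamma V_0^{1/2}-V_0^{1/2}\Gamma^\top V_1^{1/2}.
\end{equation}
We regard $F(\eta)$ and $M$ as points of the space $\cA$ of affine maps from $\mathbb R^{(1+d)\times(1+d)}$ to symmetric matrices of the same size. Identifying a map with its coefficients makes $\cA$ a finite-dimensional Euclidean space.

The function $F$ is a quadratic in the means plus a smooth function of the positive definite covariance matrices. Indeed, squaring is a bijection of the positive definite cone. Its derivative at $T$ is $D\mapsto TD+DT$, whose eigenvalues are sums of two eigenvalues of $T$ and so are positive. The square root is therefore smooth by the inverse function theorem.

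\section{Distributionally robust framework}

\subsection{Robust surrogate evaluation}

Let $c(\Gamma)\in\mathbb R^d$ and $G(\Gamma)\in\mathbb R^{d\times d}$ be the blocks of $M(\Gamma)$ corresponding to $\Delta_\phi\Delta_Y$ and $\Delta_\phi^{\otimes2}$. The utility under $\Gamma$ and the robust utility are
\begin{equation}\label{eq:maximin}
\cR(\beta,\Gamma)=2\beta^\top c(\Gamma)-\beta^\top G(\Gamma)\beta,
\qquad
\cR^*=\max_{\beta\in\mathbb R^d}\min_{\Gamma\in\cG}\cR(\beta,\Gamma).
\end{equation}
When $G(\Gamma)$ is positive definite, put $\beta(\Gamma)=G(\Gamma)^{-1}c(\Gamma)$ and $q(\Gamma)=c(\Gamma)^\top\beta(\Gamma)$.

\begin{assumption}[Covariances and ambiguity set]\label{as:pd}
There are positive constants $c_V$, $C_V$ and $\varepsilon_\Gamma$ such that the eigenvalues of $V_0(X)$ and $V_1(X)$ lie in $[c_V,C_V]$ almost surely, and $\cG$ is a nonempty compact convex subset of $\{\Gamma:\|\Gamma\|_{\mathrm{op}}\le1-\varepsilon_\Gamma\}$.
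\end{assumption}

\begin{theorem}[Population solution]\label{thm:pop}
Under Assumption~\ref{as:pd}, $G(\Gamma)\succeq2\varepsilon_\Gamma c_VI$ on $\cG$, and $q$ attains its minimum on $\cG$. For every minimizer $\Gamma^*$, we have $\cR^*=q(\Gamma^*)$, and $\beta^*=\beta(\Gamma^*)$ is the unique maximizer in \eqref{eq:maximin}. There may be more than one minimizer $\Gamma^*$.
\end{theorem}

This theorem and the later expansion of the estimated utility both come from completing a square. For any $G\succ0$ and any vectors $c$ and $\beta$,
\begin{equation}\label{eq:square}
c^\top G^{-1}c=(2\beta^\top c-\beta^\top G\beta)+(c-G\beta)^\top G^{-1}(c-G\beta).
\end{equation}
Thus, when $(c,G)$ is perturbed, keeping the old optimal $\beta$ loses only a second-order amount of utility.

\subsection{Ridge stabilization}

For $\lambda\ge0$, let $\Gamma^*_\lambda$ minimize $q(\Gamma)+\lambda|\Gamma|^2$ over $\cG$. Denote the minimum by $\cR^*_\lambda$, and put $\beta^*_\lambda=\beta(\Gamma^*_\lambda)$. By \eqref{eq:square}, $q=\max_\beta\cR(\beta,\cdot)$ is a maximum of affine functions and hence is convex. For $\lambda>0$ the minimizer $\Gamma^*_\lambda$ is therefore unique. Comparing it with $\Gamma^*$ and using $|\Gamma^*|^2\le(1+d)\|\Gamma^*\|_{\mathrm{op}}^2$ gives
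\begin{equation}\label{eq:ridge}
\cR^*\le q(\Gamma^*_\lambda)\le\cR^*_\lambda\le\cR^*+\lambda|\Gamma^*|^2<\cR^*+\lambda(1+d),\qquad\lambda>0.
\end{equation}

\section{Debiased estimation under covariate shift}

\subsection{Debiased transport in a single step}

Let $w=d\QQ_X/d\PP_X$ and $\xi_a=\mathbf 1(A=a)/\pi_a$, and let $\PP_n$ and $\QQ_N$ denote source and target sample averages. Define a residual $\rho(O;\eta)$ with one component for each component of $\eta$:
\[
\rho_{m_a}=\xi_a\{Z-m_a(X)\},\qquad
\rho_{V_a}=\xi_a\bigl[\{Z-m_a(X)\}^{\otimes2}-V_a(X)\bigr].
\]
Given fits $\wh w$ and $\wh\eta$, with each $\wh V_a$ symmetric, the one-step estimator of $M$ is
\begin{equation}\label{eq:Mhat}
\wh M=\QQ_NF(\wh\eta)+\PP_n\wh\psi^s,\qquad
\wh\psi^s(O)=\wh w(X)\,DF(\wh\eta(X))\,\rho(O;\wh\eta),
\end{equation}
where $DF$ is the derivative of $F$. We use cross-fitting. Each sample is divided into a fixed number of folds of equal size up to rounding. Formula \eqref{eq:Mhat} is evaluated on each fold with fits from the other folds, and the results are averaged.

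This is the estimator of \citet{liu2026} in different notation. They set
\[
\wh M(\Gamma)=\wh\Sigma_1+\wh\Sigma_0-\wh\Sigma_{10}(\Gamma)-\wh\Sigma_{10}(\Gamma)^\top+(\wh\mu_1-\wh\mu_0)^{\otimes2},
\]
where $\wh\Sigma_a+\wh\mu_a^{\otimes2}$ and $\wh\Sigma_{10}(\Gamma)+\wh\mu_1\wh\mu_0^\top$ are the one-step estimators of the target averages of $H_a=V_a+m_a^{\otimes2}$ and $V_1^{1/2}\Gamma V_0^{1/2}+m_1m_0^\top$. All terms in $\wh\mu_a$ cancel. Since the rule \eqref{eq:Mhat} is linear in $F$, the remaining terms sum to \eqref{eq:Mhat}. For $H_a$, the rule gives their displayed correction $\wh w\xi_a(Z^{\otimes2}-\wh H_a)$. For the cross-arm term, they describe the one-step correction and defer its formula to an appendix. Written out, it is
\[
\wh w\bigl(\wh\rho_{m_1}\wh m_0^\top+\wh m_1\wh\rho_{m_0}^\top
+\wh D_1\Gamma\wh V_0^{1/2}+\wh V_1^{1/2}\Gamma\wh D_0\bigr),
\]
where $\wh\rho=\rho(O;\wh\eta)$ and $\wh D_a$ solves $\wh V_a^{1/2}\wh D_a+\wh D_a\wh V_a^{1/2}=\wh\rho_{V_a}$.

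\subsection{Empirical optimization}

Replacing $M$ by $\wh M$ defines $\wh c$, $\wh G$ and $\wh q=\wh c^\top\wh G^{-1}\wh c$. Let $\wh\Gamma_\lambda$ be any measurable minimizer of $\wh q(\Gamma)+\lambda|\Gamma|^2$ over $\cG$, let $\wh\cR_\lambda$ be the minimum, and put $\wh\beta_\lambda=\wh G(\wh\Gamma_\lambda)^{-1}\wh c(\wh\Gamma_\lambda)$. The proofs show that these quantities exist with probability tending to one. They may be defined arbitrarily otherwise.

\section{Theoretical properties}\label{sec:theory}

We let $n\to\infty$ and $N/n\to\kappa\in(0,\infty)$, keeping $\lambda$ fixed. We first expand $\wh M$, and then deduce consistency, inference for the utility, and inference for the transformation.

\begin{assumption}[Moments and overlap]\label{as:mom}
$\E_\PP|Z|^4<\infty$, and $\QQ_X$ has a bounded density $w$ with respect to $\PP_X$.
\end{assumption}

\begin{assumption}[Nuisance estimation]\label{as:nuis}
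In each fold, $|\wh w|$ is bounded by a fixed constant and
$\delta_n=\|\wh\eta-\eta\|_4+\|\wh w-w\|_2=o_p(n^{-1/4})$.
\end{assumption}

Both assumptions are implied by their counterparts in \citet{liu2026}. Those also ask for a moment of order greater than four, a rate for $\wh H_a$, and positive definiteness of the fitted covariance matrices, none of which we need to assume.

\begin{lemma}[Moment expansion]\label{lem:M}
Under Assumptions~\ref{as:pd}--\ref{as:nuis},
\[
\wh M-M=\PP_n\psi^s+\QQ_N\psi^t+o_p(n^{-1/2})\quad\text{in }\cA,
\]
where $\psi^s=w\,DF(\eta)\rho(O;\eta)$ and $\psi^t=F(\eta)-M$ are centered and square integrable under $\PP$ and $\QQ_X$, respectively.
\end{lemma}

In particular, $\sqrt n(\wh M-M)$ has a centered Gaussian limit. The nuisance estimators play no further role.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions~\ref{as:pd}--\ref{as:nuis}, $\wh\beta_\lambda\xrightarrow{p}\beta^*_\lambda$ and $\wh\cR_\lambda\xrightarrow{p}\cR^*_\lambda$ for each $\lambda\ge0$.
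\end{theorem}

To state the main theorem, write $c_E$ and $G_E$ for the blocks of a general $E\in\cA$, and define the linear functional
\[
\ell_\Gamma(E)=2\beta(\Gamma)^\top c_E(\Gamma)-\beta(\Gamma)^\top G_E(\Gamma)\beta(\Gamma).
\]
Here $\beta(\Gamma)$ is always the population coefficient, so $\ell_\Gamma$ is nonrandom and continuous in $\Gamma\in\cG$. Let $z_p$ denote the standard normal $p$th quantile.

\begin{theorem}[Inference for the robust surrogate utility]\label{thm:main}
Let Assumptions~\ref{as:pd}--\ref{as:nuis} hold and let $\lambda>0$. Then
\[
\sqrt n(\wh\cR_\lambda-\cR^*_\lambda)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad
\sigma^2=\Var_\PP\{\ell_{\Gamma^*_\lambda}(\psi^s)\}+\kappa^{-1}\Var_{\QQ_X}\{\ell_{\Gamma^*_\lambda}(\psi^t)\}.
\]
Fix $\alpha\in(0,1)$. Let $\wh\sigma$ and $\wh\zeta$ be nonnegative statistics converging in probability to $\sigma$ and to any constant $\zeta\ge0$, and put
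\begin{align*}
U_n&=\wh q(\wh\Gamma_\lambda)+\bigl(z_{1-\alpha/2}\wh\sigma+\wh\zeta\sqrt{1+d}\bigr)/\sqrt n,\\
L_n&=\wh q(\wh\Gamma_\lambda)-\lambda(1+d)-z_{1-\alpha/2}\wh\sigma/\sqrt n.
\end{align*}
Then $\PP(\cR^*\ge L_n)\to1$. Moreover,
\[
\PP(\cR^*\le U_n)\ge1-\alpha/2+o(1),
\]
except possibly in the degenerate case where $\sigma=\zeta=0$ and $0<\cR^*=q(\Gamma^*_\lambda)$.
\end{theorem}

\citet{liu2026} state each bound at level $1-\alpha$, taking $\zeta$ to be the $(1-\alpha/2)$th quantile of the norm of a Gaussian term associated with the penalty. Theorem~\ref{thm:main} allows every $\zeta$, so it does not depend on how that term is specified. When $\sigma>0$, one may take $\wh\zeta=0$, and $[L_n,U_n]$ still has asymptotic coverage at least $1-\alpha/2$.

The exceptional case requires both Gaussian terms in their statement to vanish identically, so that $U_n$ has no margin of order $n^{-1/2}$. Their statement does not mention this case. Appendix~\ref{app:degenerate} shows that coverage can then tend to zero, so some such exclusion is necessary.

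\begin{assumption}[Interior penalized optimizer]\label{as:int}
$\lambda>0$, and $\Gamma^*_\lambda$ is an interior point of $\cG$.
\end{assumption}

\begin{theorem}[Asymptotic normality of the transformation]\label{thm:beta}
Under Assumptions~\ref{as:pd}--\ref{as:int}, the map $\Phi$ sending a moment map in $\cA$ to its ridge-stabilized coefficient is smooth near $M$. With $J=D\Phi(M)$,
\[
\sqrt n(\wh\beta_\lambda-\beta^*_\lambda)\xrightarrow{d}
\mathcal N\bigl(0,\ \Var_\PP(J\psi^s)+\kappa^{-1}\Var_{\QQ_X}(J\psi^t)\bigr).
\]
\end{theorem}

This is the only result for which we need more than consistency of the estimated coupling.

\section{Discussion}

The proof relies on two features of the robust criterion: the moments are affine in the coupling, and the utility is quadratic in the transformation. The first makes the estimation problem finite dimensional, and the second reduces the optimization to \eqref{eq:square}. The proof of Lemma~\ref{lem:M} uses only that $F$ is a quadratic in the conditional means plus a smooth function of the conditional covariances. The normalizing constant $\overline D$ of \citet{liu2026} is positive and has an integrand of the same form. Appending that integrand to $F$ therefore also gives asymptotic normality of their normalized surrogacy measure.

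Two limitations remain. The results are pointwise in the data distribution and hold for fixed $\lambda$, and the lower bound is conservative because the allowance $\lambda(1+d)$ does not shrink with $n$. Also, if the coupling may vary freely with the covariates, the moment parameter is no longer finite dimensional and a different argument is required.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:pop}}

For $v\in\mathbb R^{1+d}$, put $u_a=V_a^{1/2}v$. By \eqref{eq:F},
\[
v^\top F(\eta)(\Gamma)v\ge|u_1|^2+|u_0|^2-2(1-\varepsilon_\Gamma)|u_1||u_0|
\ge\varepsilon_\Gamma(|u_1|^2+|u_0|^2)\ge2\varepsilon_\Gamma c_V|v|^2.
\]
Averaging gives the same lower bound for $M(\Gamma)$ and hence for its block $G(\Gamma)$. So $q$ is continuous and has a minimizer $\Gamma^*$ on $\cG$. Let $b=\beta(\Gamma^*)$, so that $\cR(b,\Gamma^*)=q(\Gamma^*)$.

For $\Gamma\in\cG$ and $0<t\le1$, put $\Gamma_t=(1-t)\Gamma^*+t\Gamma\in\cG$. The vector $c(\Gamma_t)-G(\Gamma_t)b$ is affine in $t$ and vanishes at $t=0$. Thus \eqref{eq:square} gives
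\[
0\le q(\Gamma_t)-q(\Gamma^*)=t\{\cR(b,\Gamma)-q(\Gamma^*)\}+O(t^2).
\]
Dividing by $t$ and letting $t\downarrow0$ shows that $\min_{\Gamma\in\cG}\cR(b,\Gamma)=q(\Gamma^*)$. Every $\beta\ne b$ does strictly worse, since $\cR(\beta,\Gamma^*)<q(\Gamma^*)$ by \eqref{eq:square}.

For the last assertion, take $m_0=m_1$, $V_0=V_1=I$ and $\cG=\{\|\Gamma\|_{\mathrm{op}}\le1/2\}$. Then $q\ge0$ vanishes at every diagonal $\Gamma\in\cG$. \qed

\subsection{Proof of Lemma~\ref{lem:M}}

It suffices to prove the expansion on one fold and then average, as rounding of fold sizes contributes $O_p(n^{-1})$. Condition on the training data. With sample averages taken over the fold, the remainder is
\[
W_n=\QQ_N\{F(\wh\eta)-F(\eta)\}+\PP_n(\wh\psi^s-\psi^s).
\]
Put $h=\wh\eta-\eta$ and $B=1+|Z|+|m_0(X)|+|m_1(X)|$. Jensen's inequality and $\pi_a>0$ give $\E_\PP B^4<\infty$. The letter $C$ denotes nonrandom constants that do not depend on $n$.

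\emph{Reduction to small errors.} By Markov's inequality and a union bound, the conditional probability that $|h|>c_V/2$ at some source or target evaluation point is at most
\[
(n+N\sup w)(2/c_V)^4\|h\|_4^4=o_p(1).
\]
The unconditional probability therefore tends to zero. Replacing $\wh\eta(x)$ by $\eta(x)$ wherever $|h(x)|>c_V/2$ changes $\wh M$ only on this event. The replacement uses no evaluation data and does not increase $\delta_n$, so we may assume that $|h|\le c_V/2$ everywhere.

On the segment from $\eta(X)$ to $\wh\eta(X)$, the covariance matrices now have eigenvalues in $[c_V/2,C_V+c_V/2]$. Since $F$ is a quadratic in the means plus a smooth function of the covariances, its derivatives on this segment satisfy
\begin{equation}\label{eq:deriv}
|D_mF|\le CB,\qquad|D_VF|+|D^2F|\le C.
\end{equation}
On the same segment, the mean components of $\rho$ are bounded by $CB$ and its covariance components by $CB^2$. Hence $|F|+|DF\,\rho|\le CB^2$, which gives the stated square integrability.

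\emph{Mean.} By randomization, $\E_\PP\{\rho(O;\wh\eta)\mid X\}=-h+r$, where $r$ has mean components zero and covariance components $(\wh m_a-m_a)^{\otimes2}$. Thus $|r|\le|h|^2$. Taking $h=0$ shows that $\psi^s$ is centered, and $\psi^t$ is centered by definition. The conditional mean of $W_n$ is therefore
\[
\E_\PP\bigl[w\{F(\wh\eta)-F(\eta)-DF(\wh\eta)h\}+(w-\wh w)DF(\wh\eta)h+\wh w\,DF(\wh\eta)r\bigr].
\]
By Taylor's theorem, \eqref{eq:deriv} and H\"older's inequality with exponents $(4,4,2)$, its norm is at most
\[
C\,\E_\PP\bigl\{B|h|(|h|+|\wh w-w|)\bigr\}\le C\|B\|_4\,\delta_n^2=o_p(n^{-1/2}).
\]

\emph{Variance.} Let $u=|h|+|\wh w-w|$, so that $u\le C$ and $\|u\|_2\le\delta_n$. The bounds above and $|\rho(O;\wh\eta)-\rho(O;\eta)|\le CB|h|$ give
\[
|F(\wh\eta)-F(\eta)|+|\wh\psi^s-\psi^s|\le CB^2u.
\]
Since $w$ is bounded and the samples are independent, each coordinate of $\sqrt n\,W_n$ has conditional variance at most
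\[
C\,\E_\PP(B^4u^2)\le CT^4\delta_n^2+C\,\E_\PP\{B^4\mathbf 1(B>T)\}
\]
for every $T>0$. Letting $n\to\infty$ and then $T\to\infty$ shows that this variance is $o_p(1)$. Chebyshev's inequality now gives $W_n=o_p(n^{-1/2})$. \qed

\subsection{Proofs of Theorems~\ref{thm:cons} and~\ref{thm:main}}

By Lemma~\ref{lem:M}, $|\wh M-M|=O_p(n^{-1/2})$. As $\cG$ is bounded, $\wh c-c$ and $\wh G-G$ are $O_p(n^{-1/2})$ uniformly on $\cG$. With probability tending to one, therefore, $\wh G\succeq\varepsilon_\Gamma c_VI$ on $\cG$, and we work on this event. Apply \eqref{eq:square} to $\wh c(\Gamma)$, $\wh G(\Gamma)$ and $\beta=\beta(\Gamma)$. Since $\wh c-\wh G\beta=(\wh c-c)-(\wh G-G)\beta$ and $\beta(\cdot)$ is bounded on $\cG$,
\begin{equation}\label{eq:lin}
e_n(\Gamma):=\wh q(\Gamma)-q(\Gamma)=\ell_\Gamma(\wh M-M)+O_p(n^{-1})\quad\text{uniformly on }\cG.
\end{equation}
The population objective $f(\Gamma)=q(\Gamma)+\lambda|\Gamma|^2$ is minimized at $\Gamma^*_\lambda$, and the empirical objective $f+e_n$ is minimized at $\wh\Gamma_\lambda$. Evaluating each at the minimizer of the other gives
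\begin{equation}\label{eq:sandwich}
e_n(\wh\Gamma_\lambda)\le\wh\cR_\lambda-\cR^*_\lambda\le e_n(\Gamma^*_\lambda).
\end{equation}

\emph{Consistency.} By \eqref{eq:lin} and \eqref{eq:sandwich}, both $\wh\cR_\lambda$ and $f(\wh\Gamma_\lambda)=\wh\cR_\lambda-e_n(\wh\Gamma_\lambda)$ converge in probability to $\cR^*_\lambda=\min_\cG f$. Since $f$ is continuous and $\cG$ is compact, the distance from $\wh\Gamma_\lambda$ to the set of minimizers of $f$ is $o_p(1)$. The continuous function $\beta(\cdot)$ equals $\beta^*_\lambda$ on this set, by uniqueness if $\lambda>0$ and by Theorem~\ref{thm:pop} if $\lambda=0$. Hence $\wh\beta_\lambda=\beta(\wh\Gamma_\lambda)+o_p(1)\xrightarrow{p}\beta^*_\lambda$, which proves Theorem~\ref{thm:cons}.

\emph{Gaussian limit.} Now let $\lambda>0$, so that $\wh\Gamma_\lambda\xrightarrow{p}\Gamma^*_\lambda$. By \eqref{eq:lin} and continuity of $\Gamma\mapsto\ell_\Gamma$, both ends of \eqref{eq:sandwich} equal $\ell_{\Gamma^*_\lambda}(\wh M-M)+o_p(n^{-1/2})$. By Lemma~\ref{lem:M} and the central limit theorem for the two independent samples, each of the three terms of \eqref{eq:sandwich}, multiplied by $\sqrt n$, converges in distribution to $\mathcal N(0,\sigma^2)$.

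\emph{Lower bound.} By consistency and the strict inequality in \eqref{eq:ridge},
\[
L_n\le\wh\cR_\lambda-\lambda(1+d)\xrightarrow{p}\cR^*_\lambda-\lambda(1+d)<\cR^*.
\]

\emph{Upper bound.} Since $\wh\Gamma_\lambda\in\cG$, Theorem~\ref{thm:pop} gives $\cR^*\le q(\wh\Gamma_\lambda)=\wh q(\wh\Gamma_\lambda)-e_n(\wh\Gamma_\lambda)$. So $\cR^*>U_n$ implies
\[
\sqrt n\,e_n(\wh\Gamma_\lambda)>z_{1-\alpha/2}\wh\sigma+\wh\zeta\sqrt{1+d}.
\]
The left side converges in distribution to $\mathcal N(0,\sigma^2)$. The limiting probability of this event is thus at most $\alpha/2$ if $\sigma>0$, and is zero if $\sigma=0<\zeta$. Finally, $U_n\ge0$ and $U_n\xrightarrow{p}q(\Gamma^*_\lambda)$, so coverage tends to one whenever $\cR^*=0$ or $\cR^*<q(\Gamma^*_\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:beta}}

For $E\in\cA$ near $M$, we have $G_E\succ0$ on $\cG$. The function
\[
f_E(\Gamma)=c_E(\Gamma)^\top G_E(\Gamma)^{-1}c_E(\Gamma)+\lambda|\Gamma|^2
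\]
is smooth in $(E,\Gamma)$, and its first term is convex in $\Gamma\in\cG$ by \eqref{eq:square}. At $(M,\Gamma^*_\lambda)$, its gradient in $\Gamma$ vanishes by Assumption~\ref{as:int}, and its Hessian in $\Gamma$ is at least $2\lambda I$. The implicit function theorem gives a smooth interior stationary point $\gamma(E)$ for $E$ near $M$. By strict convexity, it is the unique minimizer of $f_E$ on $\cG$. Hence $\Phi(E)=G_E(\gamma(E))^{-1}c_E(\gamma(E))$ is smooth, and
\[
\wh\beta_\lambda-\beta^*_\lambda=\Phi(\wh M)-\Phi(M)=J(\wh M-M)+O_p(n^{-1}).
\]
Lemma~\ref{lem:M} and the central limit theorem complete the proof. \qed

\section{The degenerate case}\label{app:degenerate}

This example is not used in the proofs. It shows that the exception in Theorem~\ref{thm:main} cannot be deleted. Take $d=1$, $\phi(s)=s$, constant $X$, $\pi_a=1/2$ and $\cG=\{0\}$, so that the penalty vanishes identically. In each arm, let $S$ be uniform on $\{\pm1,\pm3\}$ and let $Y=(5+S^2)/(2S)$. Then $m_a=0$, $\E S^2=\E(YS)=5$ and $\E Y^2=65/9$. It follows that $V_a\succ0$, $\beta^*=1$ and $\cR^*=10$. Because $2YS-S^2=5$ is constant, $\sigma=0$.

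Let $v_n=n^{-1/3}(1,1)^\top$ and use the fits $\wh w=1$, $\wh V_a=V_a$ and $\wh m_1=-\wh m_0=v_n$. Assumptions~\ref{as:pd}--\ref{as:nuis} hold, also in the form given by \citet{liu2026}. Expanding \eqref{eq:Mhat} gives
\[
\wh M(0)-M(0)=\sum_{a=0}^1\PP_n\{\xi_a(Z^{\otimes2}-V_a)\}-2v_n^{\otimes2}+O_p(n^{-5/6}).
\]
The sum contributes nothing to $\ell_0$, again because $2YS-S^2$ is constant. By \eqref{eq:lin}, $\wh q(0)=10-2n^{-2/3}+O_p(n^{-5/6})$. With $\wh\sigma=\wh\zeta=0$, we obtain $\PP(\cR^*\le U_n)\to0$.

\end{document}
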